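# Rigidity of Hessian Scalings for Interior Point Continuous Trajectories in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider first-order interior point trajectories for convex semidefinite programming (SDP) whose scaling is given by a homogeneous kernel in the eigenvalues of the current point. We ask which scalings reach the optimal value from every interior point of every problem with a compact feasible set. For kernels of degree $p<2$ that satisfy two regularity conditions at the boundary, we prove that this happens for all $C^\infty$ convex objectives if and only if $p\ge1$ and the scaling is the inverse Hessian of a trace function. For the scalings $X\otimes_sX^\gamma$ with $0<\gamma\le1$, we prove that it happens for all linear objectives if and only if $\gamma=\frac12$ or $\gamma=1$. For each remaining $\gamma$ in this range, we construct a linear SDP with a six-dimensional feasible set in which all trajectories from a nonempty open set converge to a nonoptimal point.

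**Key words:** *continuous trajectory, interior point method, semidefinite programming, Hessian metric, affine scaling*

**Mathematics Subject Classification:** *34C29, 90C22, 90C51*

## 1 Introduction

This paper asks which scalings of the gradient give a correct interior point trajectory for semidefinite programming. Write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $\mathcal S^n_{++}$ for the positive definite ones, and $A\bullet B=\operatorname{tr}(A^TB)$. The problem is

$$\min\ f(X)\quad\text{s.t.}\quad A_k\bullet X=b_k,\ k=1,\dots,m,\quad X\succeq0, \tag{P}$$

with $f$ convex. Its feasible set is denoted by $\mathcal P^+$, and $\mathcal P^{++}=\mathcal P^+\cap\mathcal S^n_{++}$.

With nonnegative vector variables, one may scale the gradient by any power $\operatorname{diag}(x)^p$, as in the method of Tseng, Bomze and Schachinger [15]. For every $p\ge1$ the continuous trajectory reaches the optimal value [1]. For matrices there are many candidates for such a power. Qian, Liao and Sun [13] considered $X\otimes_sX$ and $X\otimes_sX^{1/2}$, where $\otimes_s$ is the symmetrized Kronecker product. They proved by potential functions that the cluster points are optimal, and found that the second scaling needs weaker assumptions than the first. The scaling $X\otimes_sI$ occurs in the Physarum dynamics of Gao et al. [6], and it describes the gradient flow of the Burer–Monteiro factorization [4] with a square factor. Other candidates are the kernel metrics of Hiai and Petz [8], which include the quantum Fisher metrics [12]. Parametrized families of matrix metrics have recently been compared by their local conditioning [9, 16].

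The general optimality theorem of Alvarez, Bolte and Brahic [1] requires a Hessian metric. They also characterized Hessian metrics by the integrability property that produces a Bregman potential. This identifies when that proof is available, and leaves open whether the conclusion holds for other metrics. On the negative side, Muramatsu [11] showed that the affine scaling *algorithm* can fail for SDP, although its continuous trajectory succeeds.

The following notation covers all of these scalings.

- A *kernel of degree $p$* is a positive, symmetric, $C^\infty$ function $\phi$ on $(0,\infty)^2$ with $\phi(1,1)=1$ and $\phi(\lambda x,\lambda y)=\lambda^p\phi(x,y)$.
- For $X=\sum_i\lambda_iP_i\succ0$ in spectral form, put
$$\mathcal M_XH=\sum_{i,j}\phi(\lambda_i,\lambda_j)P_iHP_j,\qquad g_X(H,K)=H\bullet\mathcal M_X^{-1}K .$$
The scaling $X^\alpha\otimes_sX^\gamma$ has the kernel $\frac12(x^\alpha y^\gamma+x^\gamma y^\alpha)$.
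- Let $h_p''(x)=x^{-p}$. The *Hessian kernel* of degree $p$ is
$$\phi_p(x,y)=\frac{x-y}{h_p'(x)-h_p'(y)} .$$
By the Daleckii–Krein formula [2, Chapter V], its metric is the Hessian of $\operatorname{tr}h_p(X)$. The kernel $\phi_1$ is the logarithmic mean, while $\phi_{3/2}$ and $\phi_2$ give $X\otimes_sX^{1/2}$ and $X\otimes_sX$.

We study the ordinary differential equation (ODE) system

$$\dot X=-\mathcal M_X\Big(\nabla f(X)-\sum_ky_kA_k\Big),\qquad A_k\bullet\dot X=0,\ k=1,\dots,m, \tag{1.1}$$

with $X(0)\in\mathcal P^{++}$. Equivalently, $\dot X$ is the direction in the null space of the constraints such that

$$g_X(\dot X,H)=-\nabla f(X)\bullet H\quad\text{for all $H$ in that null space.} \tag{1.2}$$

For $\phi_2$ and $\phi_{3/2}$ these are the two first-order systems of [13]. We say that $\phi$ *solves* an instance of (P) if, for every $X(0)\in\mathcal P^{++}$, $f(X(t))$ tends to the optimal value at the end of the maximal existence interval in $\mathcal P^{++}$.

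We prove two converses to the optimality theorem of [1], for problems with compact feasible sets.

1. A kernel of degree $p<2$ that satisfies Assumption 2 below solves all problems with $C^\infty$ convex objectives only if $p\ge1$ and $\phi=\phi_p$ (Theorem 3.1).
2. For $0<\gamma\le1$, the scaling $X\otimes_sX^\gamma$ solves all *linear* SDPs only if $\gamma\in\{\frac12,1\}$. In the other cases it fails from an open set of starting points (Theorem 4.3 and Corollary 4.4).

Thus the two exponents in [13] are the only correct ones in $(0,1]$. To our knowledge neither converse was known.

The main mechanism is that a non-Hessian metric has closed loops that push the trajectory toward the boundary, against the objective. Producing a net drift from small loops is a classical idea in nonholonomic control [10]. In Section 3 a specially built convex objective drives the loops, in the spirit of the counterexamples of Bolte and Pauwels [3]. In Section 4 the objective is linear, so the constraints must generate the loops. We achieve this through a stable limit cycle of the rescaled trajectory.

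Section 2 contains the known sufficiency result and two lemmas on the metric. Section 3 treats convex objectives, Section 4 treats linear objectives, and Section 5 describes what remains open.

## 2 Properties of the Continuous Trajectories

Every instance in this paper satisfies the first assumption. The second is used only in Section 3.

**Assumption 1.** *$\mathcal P^+$ is compact, $\mathcal P^{++}\neq\emptyset$, and $f$ is convex and $C^2$ on $\mathcal S^n$.*

**Assumption 2.** *The limit $\iota=\lim_{s\downarrow0}\log\phi(1,s)/\log s$ exists and is finite. For each $j$ there is $C_j$ with $|(s\frac{d}{ds})^j\phi(1,s)|\le C_j\phi(1,s)$ on $(0,1]$.*

Assumption 2 holds for all the scalings $X^\alpha\otimes_sX^\gamma$ and for all $\phi_p$.

The metric $g$ is invariant under orthogonal conjugation and additive over diagonal blocks. It satisfies $g_{\lambda X}=\lambda^{-p}g_X$ and $g_X(X,H)=X^{1-p}\bullet H$.

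We also need a smoothness fact. Let $A=\sum\alpha_iP_i$ and $B=\sum\beta_jQ_j$, and let $k$ be a smooth function. After cutting $k$ off outside a compact set, Fourier inversion gives

$$\sum_{i,j}k(\alpha_i,\beta_j)Q_jZP_i=\iint\hat k(\xi_1,\xi_2)\,e^{i\xi_2B}Ze^{i\xi_1A}\,d\xi_1d\xi_2 . \tag{2.1}$$

Hence this operator is smooth in $(A,B)$, and each of its derivatives is locally bounded in terms of finitely many derivatives of $k$. In particular, (1.1) has unique maximal solutions, and $f$ is nonincreasing along them.

The next result is known [1, 13]. We include the short proof.

**Theorem 2.1.** *If $p\ge1$, then $\phi_p$ solves every instance satisfying Assumption 1.*

*Proof.* Fix $Y\in\mathcal P^{++}$ and put
$$V(t)=\operatorname{tr}h_p(Y)-\operatorname{tr}h_p(X)-h_p'(X)\bullet(Y-X)\ge0 .$$
By (1.2), $\dot V=\nabla f(X)\bullet(Y-X)\le f(Y)-f(X)$, so $V$ is bounded on bounded time intervals. In an eigenbasis of $X$, the function $V$ differs by a bounded term from $\sum_i\int_{\lambda_i}^{Y_{ii}}(Y_{ii}-u)u^{-p}du$. This sum tends to infinity as $\lambda_{\min}(X)\to0$. The trajectory therefore exists for all $t\ge0$, and $f(X(t))\le f(Y)+V(0)/t$. Since $\mathcal P^{++}$ is dense in $\mathcal P^+$, the result follows. □

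The following lemma provides the loop used in both main constructions.

**Lemma 2.2.** *Let $\phi\ne\phi_p$ have degree $p$. There are $S_*,Y\in\mathcal S^2_{++}$, $H_1,H_2\in\mathcal S^2$ and a smooth $2\pi$-periodic function $\zeta$ with $|\zeta|<\frac12$ such that*
$$T(z,v):=S_*+zY+v_1H_1+v_2H_2\succ0\qquad\text{for } z\ge-1,\ \|v\|\le2,$$
*and the closed curve $\Gamma(\theta)=T(\zeta(\theta),(\cos\theta,\sin\theta))$ satisfies*
$$g_{\Gamma(\theta)}(Y,\Gamma'(\theta))>0\quad\text{for all }\theta. \tag{2.2}$$

*Proof.* For $Y\in\mathcal S^2$, consider the one-form $\omega_Y=g_S(Y,dS)$ on $\mathcal S^2_{++}$. Write $S=\begin{pmatrix}x&w\\w&y\end{pmatrix}$. At $w=0$,
$$\omega_Y=Y_{11}x^{-p}dx+Y_{22}y^{-p}dy+2Y_{12}\phi(x,y)^{-1}dw .$$
Its restriction to $w=0$ is closed. For diagonal $Y$, the form $\omega_Y$ is invariant under $w\mapsto-w$. By linearity in $Y$, at $w=0$ we therefore have $d\omega_Y=Y_{12}(\vartheta_1dx+\vartheta_2dy)\wedge dw$ for some functions $\vartheta_i(x,y)$. Consequently
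$$\omega_Y\wedge d\omega_Y=Y_{12}\big(Y_{11}x^{-p}\vartheta_2-Y_{22}y^{-p}\vartheta_1\big)\,dx\wedge dy\wedge dw .$$

Suppose this vanishes for all $x,y>0$ and all $Y\succ0$. Then $\vartheta_1=\vartheta_2=0$, and by orthogonal invariance every $\omega_Y$ is closed on $\mathcal S^2_{++}$. So $\mathcal M_S^{-1}$ is the derivative of a map $\Phi$, which we normalize by $\Phi(I)=h_p'(1)I$. This map commutes with orthogonal conjugation and equals $h_p'(S)$ on diagonal matrices. Thus $\Phi(S)=h_p'(S)$ everywhere, which gives $\phi=\phi_p$, a contradiction.

Hence $\omega\wedge d\omega\ne0$ at some $S_*$, where $\omega=\omega_Y$ for some $Y\succ0$. Scale $Y$ so that $S_*\succ Y$. Choose a basis $E_1,E_2$ of $\ker\omega$ at $S_*$ with $d\omega(E_1,E_2)>0$, and put $E(\theta)=\cos\theta\,E_1+\sin\theta\,E_2$. For $\Gamma=S_*+\varrho E+\varrho^2\zeta_0Y$,
$$\omega_\Gamma(\Gamma')=\varrho^2\big[(D_E\omega)(E')+\zeta_0'\,g_{S_*}(Y,Y)\big]+O(\varrho^3),$$
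where $D_E\omega$ is the directional derivative at $S_*$. The mean of $(D_E\omega)(E')$ is $\frac12d\omega(E_1,E_2)>0$. Choose a periodic $\zeta_0$ that makes the bracket equal to this mean. For small $\varrho$, take $H_i=\varrho E_i$ and $\zeta=\varrho^2\zeta_0$. □

Next we describe the metric near a face of the cone.

**Lemma 2.3.** *Let*
$$X=\begin{pmatrix}I&W^T\\W&WW^T+\Sigma\end{pmatrix},$$
*where $\|W\|=O(\rho)$, $\Sigma/s$ lies in a fixed compact set of positive definite matrices, and $\rho,s\to0$. There is an orthogonal matrix $\mathcal O$, smooth in $(W,\Sigma)$ near $(0,0)$, with*
$$\mathcal O^TX\mathcal O=A\oplus B,\qquad A=I+O(\rho^2),\qquad B=\Sigma+O(\rho^2s).$$
*If $H$ is the variation of $X$ induced by a variation $(W_H,\Sigma_H)$, the blocks of $\mathcal O^TH\mathcal O$ are*
$$\begin{aligned}H_{11}&=O(\rho\|W_H\|+\rho^2\|\Sigma_H\|),\\ H_{21}&=W_H+O(\rho^2\|W_H\|+\rho\|\Sigma_H\|),\\ H_{22}&=\Sigma_H+O(\rho s\|W_H\|+\rho^2\|\Sigma_H\|).\end{aligned}$$
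*Moreover,*
$$g_X(H,K)=g_A(H_{11},K_{11})+2H_{21}\bullet\mathcal KK_{21}+g_B(H_{22},K_{22}), \tag{2.3}$$
*where $\mathcal K$ is the operator (2.1) with $k=1/\phi$.*

*Proof.* Put $Z=\binom IW$, so that $X=ZZ^T+(0\oplus\Sigma)$. Take the orthonormal basis formed by the columns of
$$Z(I+W^TW)^{-1/2}\qquad\text{and}\qquad\binom{-W^T}{I}(I+WW^T)^{-1/2}.$$
In this basis $X$ has diagonal blocks $I+O(\rho^2)$ and $\Sigma+O(\rho^2s)$, and off-diagonal blocks $O(\rho s)$. The spectra of the diagonal blocks are separated. By the implicit function theorem, the exponential of an off-diagonal skew matrix of size $O(\rho s)$ removes the off-diagonal blocks. The resulting $\mathcal O=(U,V)$ satisfies
$$U=\binom{I+O(\rho^2)}{O(\rho)},\quad V=\binom{O(\rho)}{I+O(\rho^2)},\quad Z^TU=I+O(\rho^2),\quad Z^TV=O(\rho s).$$
Substituting these into $H=\binom0{W_H}Z^T+Z\binom0{W_H}^T+(0\oplus\Sigma_H)$ gives the three estimates. Formula (2.3) is the definition of $g$ at $A\oplus B$. □

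## 3 Optimality of the Trajectories for Convex SDP

We can now determine all correct scalings of degree less than two that satisfy Assumption 2.

**Theorem 3.1.** *Let $\phi$ be a kernel of degree $p<2$ satisfying Assumption 2. It solves every instance satisfying Assumption 1 if and only if $p\ge1$ and $\phi=\phi_p$. In every other case, there is such an instance with $n\le7$ and a $C^\infty$ objective in which a trajectory converges to a nonoptimal point.*

*Proof.* Sufficiency is Theorem 2.1. For necessity we distinguish three cases.

**Case 1: $p<1$.** Minimize $x+y$ over $\operatorname{diag}(x,1-x,y,1-y)\succeq0$. Both variables obey $\dot x=-(x^{-p}+(1-x)^{-p})^{-1}$, whose solutions reach zero in finite time. If $x(0)<y(0)$, the trajectory ends at a point with $x=0<y$.

**Case 2: $p\ge1$ and $\iota>p-1$.** Minimize $-X_{11}$ over $X\in\mathcal S^2$ with $X\succeq0$ and $\operatorname{tr}X=1$. Write
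$$X=\tfrac12I+(\tfrac12-s)\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.$$
Then (1.2) becomes
$$\dot s=-\frac{\cos\theta}{s^{-p}+(1-s)^{-p}},\qquad\dot\theta=-\frac{\phi(1-s,s)\sin\theta}{1-2s}.$$
While $\theta\in[\frac\pi6,\frac\pi3]$ and $s\le\frac14$, the variable $s$ decreases and $|d\theta/ds|\le C\phi(1-s,s)s^{-p}$. This bound is integrable at $s=0$. Starting from $\theta=\frac\pi4$ and a small $s$, the trajectory converges to a boundary point with $\theta\ge\frac\pi6$. The only optimal point has $\theta=0$.

**Case 3: $1\le p<2$, $\iota\le p-1$ and $\phi\ne\phi_p$.** We prescribe a curve, compute the gradient it requires, and construct a convex function with that gradient.

*The curve.* Take $Y$ and $\Gamma$ from Lemma 2.2. Fix $\eta>0$ so small that $m_0(\theta):=g_\Gamma(Y,\Gamma'-2\eta\Gamma)>0$ for all $\theta$. Fix $C_0$ with $C_0Y\succ\Gamma(\theta)$ for all $\theta$. The feasible set is
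$$X=\begin{pmatrix}I&W\\W&dY\end{pmatrix}\oplus\operatorname{diag}(1-d,\,1+r,\,1-r)\succeq0,\qquad W\in\mathcal S^2,\ d,r\in\mathbb R .$$
It satisfies Assumption 1. The variable $r$ is orthogonal to the others in the metric, and we specify it later. For large $\theta$ put
$$\delta=e^{-\eta\theta},\qquad d=C_0\delta^2,\qquad W=\delta\,(C_0Y-\Gamma(\theta))^{1/2}.$$
The Schur complement is $\Sigma=dY-W^2=\delta^2\Gamma(\theta)$.

Let $X'$ be the $\theta$-derivative, and let $\partial_E$ be the variation of $W$ in a direction $E\in\mathcal S^2$. Lemma 2.3 with $\rho=\delta$ and $s=\delta^2$ gives the following blocks.

| | $11$ | $21$ | $22$ |
|---|---|---|---|
| $X'$ | $O(\delta^2)$ | $O(\delta)$ | $\delta^2(\Gamma'-2\eta\Gamma)+O(\delta^4)$ |
| $\partial_d$ | $O(\delta^2)$ | $O(\delta)$ | $Y+O(\delta^2)$ |
| $\partial_E$ | $O(\delta)$ | $O(1)$ | $O(\delta)$ |

Since $\iota\le p-1$, we have $\|\mathcal K\|=O(\delta^{2-2p-\epsilon})$ for every $\epsilon>0$. Define $\Theta=g(X',\partial_d)$, and define $\Xi\in\mathcal S^2$ by $\Xi\bullet E=g(X',\partial_E)$. The block $1-d$ contributes $O(\delta^2)$ to $\Theta$. By (2.3),
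$$\Theta=\delta^{2-2p}(m_0(\theta)+o(1)),\qquad\Xi=O(\delta^{3-2p-\epsilon}). \tag{3.1}$$

The same upper bounds hold for all $\theta$-derivatives. Indeed, the blocks in the table, as well as $A$ and $B/\delta^2$, are smooth in $(\delta,\theta)$ up to $\delta=0$ and periodic in $\theta$. The operator $\partial_\theta-\eta\delta\partial_\delta$ preserves their orders in $\delta$. By Assumption 2, the function $\phi(1,\delta^2)/\phi(x,\delta^2y)$ has bounded derivatives in $(x,y,\log\delta)$ for $(x,y)$ in a compact set, so (2.1) controls the derivatives of $\mathcal K$.

*The time parameter.* Define $t$ by $dt=\Theta\,d\theta$. Then $t\to\infty$ and $t=O(\theta\delta^{2-2p})$. The function $t/\Theta$ and its $\theta$-derivatives are $O(\theta)$. Put $\xi=-\Xi/\Theta$. Since $2p-2<2$, it follows from (3.1) that there is $\epsilon>0$ with
$$\Big(t\frac d{dt}\Big)^j(W,\xi)=O(t^{-1/2-2\epsilon})\quad\text{for every }j\ge0. \tag{3.2}$$
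Let $r=1/\log t$, and write $\bar W(r)$ and $\xi(r)$ for the values along the curve. By (1.2), the curve is a trajectory provided that, along it,
$$\partial_df=-1,\qquad\nabla_Wf=\xi(r),\qquad\partial_rf=J(r):=\big[(1+r)^{-p}+(1-r)^{-p}\big]r^2e^{-1/r}. \tag{3.3}$$

*The objective.* For small $r>0$ define
$$k(r)=e^{-\epsilon/r},\qquad\Psi=(1+k)\bar W-\xi,\qquad h(r)=\int_0^r\Big(J-\tfrac12k'\|\bar W\|^2+\bar W\bullet\Psi'\Big).$$
Extend all three functions by zero for $r\le0$. By (3.2), they are $C^\infty$ and
$$\Psi^{(j)}=O(e^{-(1/2+\epsilon)/r}),\qquad h''=(2+o(1))e^{-1/r}\qquad(r\downarrow0).$$
With the Frobenius norm, set
$$f_0(r,W)=h(r)+\tfrac12(1+k(r))\|W\|^2-W\bullet\Psi(r).$$
Then $f_0-d$ satisfies (3.3).

The $W$-block of the Hessian of $f_0$ is $(1+k)I\succeq I$. So the Hessian is positive semidefinite whenever
$$h''+\tfrac12k''\|W\|^2-W\bullet\Psi''-\|k'W-\Psi'\|^2\ge0 .$$
For small $r>0$ we have $k''\ge k$ and $2k'^2\le\frac14k''$. Also $|W\bullet\Psi''|\le\frac14k''\|W\|^2+\|\Psi''\|^2/k''$. The left side is therefore at least
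$$h''-\|\Psi''\|^2/k-2\|\Psi'\|^2=h''-O(e^{-(1+\epsilon)/r})>0 .$$
For $r\le0$, $f_0=\frac12\|W\|^2$. Thus $f_0$ is convex on a ball of some radius $2\varrho$ about the origin.

It remains to extend $f_0$. Take a cutoff $\chi$ supported in this ball and equal to one on the ball of radius $\varrho$. Take a smooth convex function $\vartheta$ that vanishes on $(-\infty,\varrho^2/4]$ and has $\vartheta'>0$ afterward. For large $C$,
$$f=-d+\chi f_0+C\vartheta(r^2+\|W\|^2)$$
is smooth and convex everywhere, and equals $f_0-d$ near $(r,W)=0$. We regard it as a function on $\mathcal S^7$ by composing with an affine map that reads off $(d,W,r)$.

The tail of our curve is a trajectory for $f$. It converges to $(d,W,r)=(0,0,0)$, where $f=0$. The feasible point $(1,0,0)$ has $f=-1$. □

**Corollary 3.2.** *Among the scalings $X^\alpha\otimes_sX^\gamma$ with $\alpha+\gamma<2$, only $X\otimes_sX^{1/2}$ solves all instances with $C^\infty$ convex objectives that satisfy Assumption 1. Among the kernels of degree one satisfying Assumption 2, only the logarithmic mean does so.*

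*Proof.* Let $\alpha\ge\gamma$. As $s\downarrow0$, the kernel of $X^\alpha\otimes_sX^\gamma$ at $(1,s)$ is asymptotic to $\frac12s^\gamma$ if $\alpha>\gamma$, and equals $s^\gamma$ if $\alpha=\gamma$. On the other hand, $\phi_1(1,s)\sim1/\log(1/s)$, and $\phi_p(1,s)\sim(p-1)s^{p-1}$ for $p>1$. For $1\le p<2$, the two kernels can agree only if $\gamma=p-1=\frac12$ and $\alpha=1$. Now apply Theorem 3.1. □

In particular, the Bures and Wigner–Yanase metrics fail for some smooth convex objectives. The Bures flow is, up to a constant time change, the gradient flow of $f(UU^T)$ on the manifold of nonsingular $U$ with $A_k\bullet UU^T=b_k$. So this flow can converge to a nonoptimal matrix from a nonsingular start. The second statement of the corollary is an optimization counterpart of the characterization of the Kubo–Mori metric by dual connections [7].

## 4 Optimality of the Trajectories for Linear SDP

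Throughout this section $0<\gamma<1$, and $\phi\ne\phi_p$ is a kernel of degree $p=1+\gamma$ such that
$$\ell:=\lim_{s\downarrow0}\frac{\phi(1,s)}{s^\gamma}\quad\text{exists and}\quad\frac\gamma{1+\gamma}<\ell<\infty. \tag{4.1}$$
Put $\beta=\gamma/(p\ell)\in(0,1)$.

Consider a matrix pencil $S(w)=S_0+S_w$, where $S_0\succ0$ and $S_w=\sum_{i=1}^4w_iS_i$. Where $S(w)\succ0$, define
$$G(w)_{ij}=g_{S(w)}(S_i,S_j),\qquad F(w)_i=S(w)^{-\gamma}\bullet S_i .$$
Both are additive over diagonal blocks. Multiplying a block by $\lambda>0$ multiplies its contribution to both by $\lambda^{1-\gamma}$. We may therefore give each block any positive *weight*.

We shall embed the model system
$$G(w)w'=F(w)-\beta\,(a^TF(w))\,a^*-c,\qquad a^Ta^*=1,\quad a^Tc=0, \tag{4.2}$$
in a linear SDP, as the limit of the rescaled trajectories. Here $a,a^*,c\in\mathbb R^4$.

Call a nonempty compact set $K$ a *trap* for a smooth system $w'=V(w)$ if, for some $\tau_0>0$, the time-$\tau_0$ map is defined on $K$ and sends $K$ into its interior. By Gronwall's inequality, a trap has a compact neighborhood $K'$ in the domain of $V$ and a tolerance $\varepsilon_0>0$ with the following property. Suppose that a curve starts in $K$ and satisfies $\|w'-V(w)\|\le\varepsilon_0$ while it is in $K'$. Then it stays in the interior of $K'$, and it is in the interior of $K$ at times $\tau_0,2\tau_0,\dots$. In particular, traps persist under perturbations that are small on compact sets.

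We first construct a fast oscillator. For $|x|<1$ and $0<r<1$, let
$$\psi(x)=\frac{(1-x)^{-\gamma}-(1+x)^{-\gamma}}\gamma,\qquad N(r)=\frac1{\pi r}\int_0^{2\pi}\psi(r\cos\theta)\cos\theta\,d\theta .$$
The odd Taylor coefficients of $\psi$ are positive, so $N'>0$. Put $N_0=N(\frac12)$.

**Lemma 4.1.** *Let $0<\mu_1<\mu_2<\mu_3$ with $\gamma\notin[\mu_1,\mu_3]$, and let $a=(1,1,1)^T$. For every sufficiently large $\Omega$, there are $a^*\in\mathbb R^3$ with $a^Ta^*=1$, an index $j$, and a linear map $L:\mathbb R^3\to\mathbb R^2$ with the following property. Put*
$$\Lambda=I-\beta a^*a^T,\qquad\Delta_\varepsilon=\operatorname{diag}(\mu_1,\mu_2,\mu_3)-\varepsilon(\gamma-\mu_j)N_0\,e_je_j^T .$$
*For all small $\varepsilon>0$, the system*
$$\big(I+\varepsilon\psi'(x_j)e_je_j^T\big)x'=-\Lambda\big(\Delta_\varepsilon x+\varepsilon\gamma\psi(x_j)e_j\big) \tag{4.3}$$
*has an asymptotically stable periodic orbit in $|x_j|<1$. Along it, $v=Lx$ satisfies $\|v\|=1+O(\varepsilon)$ and $v'=\Omega(-v_2,v_1)+O(\varepsilon)$.*

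*Proof.* The characteristic polynomial of $-\Lambda\Delta_0$ is
$$\prod_i(\lambda+\mu_i)\Big(1-\beta\sum_i\frac{\mu_ia^*_i}{\lambda+\mu_i}\Big). \tag{4.4}$$
Put $\eta=(1-\beta)\mu_1\mu_2\mu_3/\Omega^2>0$. By partial fractions, (4.4) equals $(\lambda^2+\Omega^2)(\lambda+\eta)$ if
$$a_i^*=\frac{(\mu_i^2+\Omega^2)(\mu_i-\eta)}{\beta\mu_i\prod_{l\ne i}(\mu_l-\mu_i)} .$$
Evaluation at $\lambda=0$ gives $a^Ta^*=1$. For large $\Omega$ we have $a_1^*>0>a_2^*$.

Let $\chi_j$ be the derivative of the simple root $\lambda=\mathrm i\Omega$ of (4.4) with respect to $\mu_j$, with $a^*$ fixed. Implicit differentiation gives
$$\chi_j=\frac{\beta a_j^*}2\cdot\frac{\prod_i(\lambda+\mu_i)}{(\lambda+\mu_j)^2(\lambda+\eta)}=\frac{\beta a_j^*}2\big(1+O(\Omega^{-1})\big).$$
Since $\gamma-\mu_1$ and $\gamma-\mu_2$ have the same sign, we can choose $j\in\{1,2\}$ with
$$(\gamma-\mu_j)\operatorname{Re}\chi_j<0. \tag{4.5}$$
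Let $e^R,e^L$ be right and left eigenvectors for $\mathrm i\Omega$, with $(e^L)^Te^R=1$. Then $\chi_j=-(e^L)^T\Lambda e_j\,e^R_j$. Thus $e_j^R\neq0$, and we normalize $e^R_j=\frac12$.

In the variable $y=x+\varepsilon\psi(x_j)e_j$, system (4.3) reads
$$y'=-\Lambda\Delta_0y-\varepsilon(\gamma-\mu_j)\big(\psi(y_j)-N_0y_j\big)\Lambda e_j+O(\varepsilon^2).$$
Write $(e^L)^Ty=re^{\mathrm i\theta}$, and let $y_s$ be the coordinate along the eigenvector for $-\eta$. On $y_s=0$ we have $y_j=r\cos\theta$ and
$$r'=2\varepsilon(\gamma-\mu_j)\big(\psi(r\cos\theta)-N_0r\cos\theta\big)\operatorname{Re}(\chi_je^{-\mathrm i\theta})+O(\varepsilon^2).$$

We now apply the standard averaging argument [14]. Near $(r,y_s)=(\frac12,0)$, the return map to $\theta=0$ is smooth in $(r,y_s,\varepsilon)$ and has the form
$$(r,y_s)\mapsto\big(r+\varepsilon\vartheta(r,y_s)+O(\varepsilon^2),\ e^{-2\pi\eta/\Omega}y_s+O(\varepsilon)\big),$$
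where
$$\vartheta(r,0)=\frac{2\pi}\Omega(\gamma-\mu_j)(\operatorname{Re}\chi_j)\,r\,(N(r)-N_0).$$
By (4.5), $\vartheta(\frac12,0)=0$ and $\partial_r\vartheta(\frac12,0)<0$. The implicit function theorem gives a fixed point within $O(\varepsilon)$ of $(\frac12,0)$. Its multipliers are $1+\varepsilon\,\partial_r\vartheta(\frac12,0)+O(\varepsilon^2)$ and $e^{-2\pi\eta/\Omega}+O(\varepsilon)$, and both lie in $(0,1)$. Finally, take $Lx=2(e^L)^Tx\in\mathbb C\cong\mathbb R^2$. □

The oscillator now drives the loop of Lemma 2.2. This keeps a fourth variable bounded even though the objective rewards its growth.

**Lemma 4.2.** *There are a pencil of order $11$ with linearly independent $S_1,\dots,S_4$, and vectors $a,a^*,c$, such that (4.2) has a trap and*
$$S_4\succeq0,\qquad a_4=a_4^*=0,\qquad c=c_4e_4,\quad c_4<0 .$$

*Proof.* Write $w=(x,z)\in\mathbb R^3\times\mathbb R$. The function $\mu(y)=\gamma\phi(1,y)/\phi_p(1,y)$ is positive, continuous and nonconstant. Choose $\mu_1<\mu_2<\mu_3$ in the interior of its range, with $\gamma\notin[\mu_1,\mu_3]$. We use three kinds of blocks.

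(i) Give the block $\begin{pmatrix}1&\varrho x_i\\ \varrho x_i&y_i\end{pmatrix}$ the weight $\phi(1,y_i)/(2\varrho^2)$. As $\varrho\to0$, its contributions to $G_{ii}$ and $F_i$ tend locally uniformly to $1$ and $-\mu(y_i)x_i$, by the Daleckii–Krein formula. We use one such block for each $i=1,2,3$, with $\mu(y_i)=(\Delta_\varepsilon)_{ii}$.

(ii) The block $\operatorname{diag}(1+x_j,1-x_j)$ with weight $\varepsilon$ contributes $\varepsilon\psi'(x_j)$ to $G_{jj}$ and $-\varepsilon\gamma\psi(x_j)$ to $F_j$.

(iii) We use the block $T(z,Lx)$ of Lemma 2.2 with weight $\varepsilon_2$, and the scalar block $1+z$ with weight $\varepsilon_1\varepsilon_2$.

Put $c=-\varepsilon_2e_4$, and extend the vectors $a,a^*$ of Lemma 4.1 by a zero fourth component. Divide the fourth row of (4.2) by $\varepsilon_2$. As $\varrho,\varepsilon_2\to0$, the vector field of (4.2) converges locally uniformly to that of (4.3) coupled with
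$$g_T(Y,T')+\varepsilon_1(1+z)^{-p}z'=T^{-\gamma}\bullet Y+\varepsilon_1(1+z)^{-\gamma}+1. \tag{4.6}$$
It suffices to find a trap for this limiting system. The coefficient $E$ of $z'$ in (4.6) is positive.

By (2.2), we can first fix $\varepsilon_1>0$ so that
$$m_1(\theta):=g_\Gamma(Y,\Gamma')+\varepsilon_1(1+\zeta)^{-p}\zeta'>0\quad\text{for all }\theta.$$
Next fix $\Omega$ so large that Lemma 4.1 applies and
$$\Omega\,m_1(\theta)>\Gamma^{-\gamma}\bullet Y+\varepsilon_1(1+\zeta)^{-\gamma}+1\quad\text{for all }\theta. \tag{4.7}$$
Suppose that $v$ runs around the unit circle with $\theta'=\Omega$, where $\theta=\arg v$. At $z=\zeta(\theta)$, equation (4.6) shows that $E\,(z-\zeta(\theta))'$ is the right side of (4.7) minus its left side. Hence
$$(z-\zeta(\theta))'<0\quad\text{at } z=\zeta(\theta).$$
For small $\varepsilon$, this strict inequality persists for all $x$ in a small neighborhood of the periodic orbit of (4.3). Within that neighborhood, choose a compact forward invariant neighborhood $K_0$ of the orbit that lies in its basin of attraction.

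As $z\downarrow-1$, the right side of (4.6) tends to infinity, while the terms containing $v'$ stay bounded for $x\in K_0$. So $z'>0$ at $z=z_0$ for some $z_0\in(-1,-\frac12)$. It follows that
$$K=\{(x,z):x\in K_0,\ z_0\le z\le\zeta(\arg Lx)\}$$
is a trap. It remains a trap for (4.2) when $\varrho$ and $\varepsilon_2$ are small. The other assertions follow from the form of the blocks. □

We now come to the main result for linear objectives.

**Theorem 4.3.** *Let $0<\gamma<1$, and let $\phi\neq\phi_{1+\gamma}$ be a kernel of degree $1+\gamma$ satisfying (4.1). There is a linear SDP with $n=26$ and a compact, six-dimensional, strictly feasible set that has the following property. For all starting points in a nonempty relatively open subset of $\mathcal P^{++}$, the solution of (1.1) exists for all $t\ge0$ and converges to one and the same nonoptimal point.*

*Proof.* **Step 1: the problem.** Append to the pencil of Lemma 4.2 a constant scalar block $R$, to be chosen large. This leaves $G$ and $F$ unchanged. The pencil now has order $12$, and $S_0,\dots,S_4$ are linearly independent. Put $c_0=R^{1-\gamma}$.

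The variables are $\rho,\sigma,d\in\mathbb R$ and $u\in\mathbb R^4$ with $u^Ta^*=0$. Set
$$W=(\rho S_0+\sigma S_a)S_0^{-1/2},\qquad D=dS_0+S_u,$$
and consider
$$\min\ c_0d+c^Tu\quad\text{s.t.}\quad X=\begin{pmatrix}I&W^T\\W&D\end{pmatrix}\oplus\operatorname{diag}(\rho,\ 1-\operatorname{tr}D)\succeq0. \tag{4.8}$$
The matrix $X$ is an injective affine function of six variables, so (4.8) has the form (P). Its feasible set is compact and strictly feasible.

The origin is feasible and has value zero. It is not optimal: the point with $\rho=\sigma=d=0$ and $u=\vartheta e_4$ is feasible for small $\vartheta>0$ and has negative value. We show that the origin attracts an open set.

**Step 2: rescaled coordinates.** For $\rho>0$ and $d>\rho^2$, use the coordinates $(\rho,s,w)$ defined by
$$s=d-\rho^2,\qquad sw=u-2\rho\sigma a .$$
Then $\sigma=-s\,w^Ta^*/(2\rho)$. The objective and the Schur complement become
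$$f=c_0(\rho^2+s)+s\,c^Tw,\qquad\Sigma=D-WW^T=sS(w)-\sigma^2S_aS_0^{-1}S_a .$$
Put
$$Q=\frac{\ell s^\gamma}{2c_0\rho^{\,p}} .$$
Fix $R$ and let $s\to0$, with $(Q,w)$ in a compact subset of $\{Q>0,\ S(w)\succ0\}$. All estimates below are uniform on that subset. We have $\rho\asymp s^{\gamma/p}$. Since $\gamma/p<\frac12$, this gives $s=o(\rho^2)$. Thus $\Sigma=s(S(w)+o(1))$ and $X\succ0$ for small $s$.

Write $\partial_0=\rho\partial_\rho$, and let $\partial_*$ and $\partial_{\star}$ denote any of $s\partial_s,\partial_{w_1},\dots,\partial_{w_4}$. Lemma 2.3 gives the following blocks.

| | $11$ | $21$ | $22$ |
|---|---|---|---|
| $\partial_0$ | $O(\rho^2)$ | $\rho S_0^{1/2}+o(\rho)$ | $o(s)$ |
| $\partial_*$ | $O(s)$ | $(\partial_*\sigma)S_aS_0^{-1/2}+o(s/\rho)$ | $\partial_*(sS)+o(s)$ |

Here $\partial_*\sigma=O(s/\rho)$. Put $P=S(w)^{-\gamma}$. By (4.1), $\mathcal K$ is left multiplication by $\ell^{-1}s^{-\gamma}P$, up to an operator of norm $o(s^{-\gamma})$.

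The scalar block $\rho$ adds $\rho^{1-\gamma}$ to $g(\partial_0,\partial_0)$. The block $1-\operatorname{tr}D$ contributes the same negligible orders as the $11$-block. Since $P\bullet S_a=a^TF$, formula (2.3) yields
$$\begin{aligned}g(\partial_0,\partial_0)&=2\ell^{-1}\rho^2s^{-\gamma}\big(P\bullet S_0+c_0Q+o(1)\big),\\ g(\partial_0,\partial_*)&=-\ell^{-1}s^{-\gamma}(a^TF)\,\partial_*(s\,w^Ta^*)+o(s^{1-\gamma}),\\ g(\partial_*,\partial_\star)&=s^{-p}g_S\big(\partial_*(sS),\partial_\star(sS)\big)+o(s^{1-\gamma}).\end{aligned}\tag{4.9}$$

**Step 3: the limiting equations.** Change time by $d\tau=s^\gamma dt$, and let a prime denote $d/d\tau$. Put $\kappa=-s'/s$ and $\nu=-\rho'/\rho$.

Apply (1.2) to $\partial_0$ and divide by $\rho^2$. Apply it to each $\partial_*$ and divide by $s$. By (4.9), the resulting linear system for $(\nu,\kappa,w')$ converges to a block triangular system. The limit is invertible, because $S(w),S_1,\dots,S_4$ are linearly independent. Subtracting $w_i$ times the equation for $\partial_{w_i}$, for each $i$, from the equation for $s\partial_s$, we can write the limit as
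$$\begin{aligned}\nu\,(P\bullet S_0+c_0Q)&=\ell c_0,\\ \kappa\,P\bullet S_0-g_S(S_0,S_{w'})&=c_0,\\ Gw'&=\kappa F-(\nu/\ell)(a^TF)a^*-c .\end{aligned}\tag{4.10}$$
In addition, $Q'=Q(p\nu-\gamma\kappa)$ holds exactly.

Now let $R\to\infty$. We have $P\bullet S_0=c_0+O(1)$, while $g_S(S_0,S_i)$, $G$ and $F$ do not depend on $R$. Therefore (4.10) gives $\kappa\to1$ and $\nu\to\ell/(1+Q)$. The system for $(Q,w)$ converges locally uniformly to
$$Q'=Q\Big(\frac{p\ell}{1+Q}-\gamma\Big),\qquad Gw'=F-\frac{a^TF}{1+Q}\,a^*-c. \tag{4.11}$$
The first equation has the attracting equilibrium $Q_*=1/\beta-1>0$. At $Q=Q_*$, the second equation is (4.2). Hence the product $K_1$ of a small closed interval about $Q_*$ with the trap of Lemma 4.2 is a trap for (4.11).

**Step 4: conclusion.** Let $K_1'$ and $\varepsilon_0$ be the compact neighborhood and tolerance of this trap. Choose first $R$ large and then $s_0>0$ small. We can arrange that, for $0<s\le s_0$ and $(Q,w)\in K_1'$:

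- the matrix $X$ is positive definite;
- the true velocity $(Q',w')$ is within $\varepsilon_0$ of the vector field (4.11);
- $\kappa\ge\frac12$.

Start at any point with $0<s<s_0$ and $(Q,w)$ in the interior of $K_1$. These points form a nonempty relatively open subset of $\mathcal P^{++}$. Along the trajectory $s$ decreases, and $(Q,w)$ stays in $K_1'$. Since $\kappa$ is bounded there, the solution exists for all $\tau\ge0$.

We have $s\le s_0e^{-\tau/2}$, and therefore $t=\int s^{-\gamma}d\tau\to\infty$. Finally, $\rho\asymp s^{\gamma/p}$, $\sigma=O(s/\rho)$, $d=s+\rho^2$ and $u=O(s)$ all tend to zero. The trajectory converges to the origin of (4.8), which is not optimal. □

**Corollary 4.4.** *Let $0<\gamma\le1$. The scaling $X\otimes_sX^\gamma$ solves all linear SDPs satisfying Assumption 1 if and only if $\gamma=\frac12$ or $\gamma=1$.*

*Proof.* These two exponents give Hessian kernels, so Theorem 2.1 applies. For any other $\gamma\in(0,1)$ we have $\ell=\frac12>\gamma/(1+\gamma)$. The kernel differs from $\phi_{1+\gamma}$, for which $\ell=\gamma$. Theorem 4.3 applies. □

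Theorem 4.3 also shows that the Hessian kernels of degree $1<p<2$ are isolated, even for linear objectives. A nonzero modification of $\phi_p$ on a compact range of eigenvalue ratios, however small, keeps $\ell=p-1$ and so satisfies (4.1). The modified kernel then fails on some linear SDP.

## 5 Concluding Remarks

On diagonal matrices, all kernels of the same degree define the same trajectory, so linear programming cannot distinguish them. Semidefinite programming does. For degrees $1\le p<2$ and under Assumption 2, exactly one kernel of each degree solves all smooth convex problems. Within the family $X\otimes_sX^\gamma$ with $0<\gamma\le1$, linear problems already single out the two exponents of [13]. These failures occur in continuous time, so they are not caused by a choice of stepsize.

Three questions remain.

- We have not classified kernels of degree $p\ge2$.
- Case 3 of Theorem 3.1 gives one failing trajectory, whereas Theorem 4.3 gives an open set of them.
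- For linear objectives we treat only kernels satisfying (4.1). This excludes $X\otimes_sI$, so our results do not decide the convergence conjecture of [6]. That flow is a Euclidean gradient flow on a semialgebraic manifold, and the recent non-oscillation theorem of Do, Jentzen and Kuckuck [5] suggests that it admits no oscillator like the one in Section 4.
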